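\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\Lh}{\widehat{L}}
\newcommand{\cov}{\operatorname{cov}}
\newcommand{\pa}{\mathrm{pa}}

\title{Exact Conditions for the Performative Validity of\\ Improvement-Focused Recourse}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Rejected applicants who follow a recourse recommendation come back as training data, and the refitted model may refuse profiles that it once accepted. K\"onig et al.\ (2025) proved that this can happen only if recourse depends on, or intervenes on, effects of the prediction target. They asked for the full class of processes in which improvement-focused causal recourse (ICR) stays valid. We replace their sufficient conditions by a criterion that is necessary and sufficient, and we solve it for ICR. For arbitrary equations of the target and its effects, with persistent noise, we determine the exact confidence level at which individualized ICR becomes valid for all noise distributions and costs. At decision threshold $1/2$, either confidence $3/4$ suffices or no confidence below one does, and a configuration of three applicants decides which. Subpopulation-based ICR obeys different conditions. In monotone models it is valid whenever improvement makes the effects more accurate in Lehmann's sense. For an effect $\phi(Y)+\text{noise}$, the two versions are valid exactly for affine and for convex $\phi$, respectively. We also find the exact boundary for Gaussian noise that persists only in part.
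\end{abstract}

\section{Introduction}

A person who is turned down by an automated system usually wants to know what to do next. Recourse explanations name an action, such as repaying a debt or taking a course. Acting takes time, and meanwhile the model is refitted on data that include other people who acted. The advice can be trusted only if it survives this refit.

\citet{koenig2025} call this requirement \emph{performative validity}. Their main theorem traces every failure to one of two sources: the action is influenced by effects of the prediction target, or it intervenes on them. The theorem does not say when a source actually does harm. This matters because an optimal classifier typically uses effects, so the first source is present even for methods that act only on causes, such as improvement-focused causal recourse (ICR). They show that it is harmless if the noise is fully resampled, or if the noise persists and enters the effects through an invertible aggregate. In their experiments ICR stays valid more widely, and they leave the description of the full class of such processes open.

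To see what is at stake, consider an agency that hires translators. A language course raises proficiency, and proficiency raises the score in a placement test. Suppose that the test has a ceiling. Before the course it separates strong from weak candidates well, and after the course it does so less well. Among course graduates with equal scores, an earlier rejection is then bad news, and the refitted model raises the bar. If the test discriminates best among advanced speakers, the same rejection is good news. The two situations have the same causal graph, so telling them apart requires the structural equations.

\paragraph{Contributions.}
In Section~\ref{sec:main} we prove a necessary and sufficient criterion for performative validity (Theorem~\ref{thm:exact}), from which the earlier guarantees follow. Section~\ref{sec:ind} contains our main result: the exact class of structural equations for which individualized ICR is valid in every population, at every confidence level (Theorem~\ref{thm:crossing}). Section~\ref{sec:sub} treats subpopulation-based ICR and links its validity to Lehmann's comparison of experiments (Proposition~\ref{prop:merge}, Theorem~\ref{thm:lehmann}). Section~\ref{sec:gauss} covers the whole range between resampled and persistent noise in Gaussian models (Theorem~\ref{thm:gauss}). Section~\ref{sec:effects} settles when counterfactual explanations are valid. In Section~\ref{sec:bench} we prove that individualized ICR is valid in all five synthetic settings of \citet{koenig2025}, three of which they had studied only by simulation.

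\section{Related Work}

\paragraph{Robust recourse:}
Recommendations can expire when the data or the model change \citep{rawal2020}, and they can be made robust to a prescribed set of changes \citep{upadhyay2021}. In this literature the change comes from outside. Here it is produced by the recommendations.

\paragraph{Performativity:}
\citet{perdomo2020} study predictors that shift their own data, and \citet{fokkema2024} show that recourse can raise the risk of a classifier. We use the model and the notion of validity of \citet{koenig2025}, the work closest to ours. \citet{avasarala2026} compute performatively stable linear predictors under causal recourse with quadratic costs. Their question is whether retraining converges. Ours is whether an earlier acceptance is honored.

\paragraph{Causal recourse:}
\citet{karimi2020,karimi2021} model recourse by interventions. \citet{koenig2023} introduce ICR and use the invariance arguments of \citet{pfister2021}. They also propose a predictor that conditions on the features both before and after recourse. For individualized methods, our quantity $q_a$ is this predictor; we use it to analyze a refitted model that does not see the applicant's history. \citet{plecko2026} model latent variables that persist only in part and infer the success of recourse under a fixed classifier. Section~\ref{sec:gauss} adds retraining to a model of this kind. The invertibility condition in Section~\ref{sec:ind} is that of bijective causal models \citep{nasr2023}.

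\paragraph{Comparison of experiments:}
The accuracy order in Section~\ref{sec:sub} is due to \citet{lehmann1988}, and the reading of monotone likelihood ratios as good and bad news to \citet{milgrom1981}. We are not aware of an earlier link between this order and the validity of recourse.

\section{Preliminaries}

An applicant has features $X$, a real target $Y$ and a label $L=\ind[Y\ge0]$. The score is $h(x)=P(L=1\mid X=x)$ and the decision is $\Lh(x)=\ind[h(x)\ge t_c]$, where $t_c\in(0,1)$. All spaces are standard Borel and all maps are Borel.

\paragraph{Causal model.}
The data come from an acyclic structural causal model (SCM) with noise variables $U_j$ \citep{pearl2009}. The \emph{effects} $X_D$ are the descendants of $Y$, and $E\subseteq D$ indexes the direct effects. The remaining features form the \emph{context} $Z$, which contains all causes of $Y$. A \emph{unit} is a value of $V=(U_Y,U_D)$. Solving the structural equations gives
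\[
L=\ell_Z(V),\qquad X_D=G_Z(V),
\]
where $\ell_z$ depends on the unit only through $U_Y$. A \emph{population} is a pair of laws for $Z$ and $V$, with $Z$ independent of $V$. It has \emph{independent noise} if the coordinates of $V$ are independent as well.

At the second application the noise takes a value $U^p$, which may depend on $U$. We write $X^a$ and $L^a$ for the features and label that result from $U^p$ under the intervention $a$.

\paragraph{Recourse methods.}
A method bases its advice on a function $S$ of $X$ and has a countable menu of actions. The values that an action sets may depend on $S$, so any single recommendation rule is a menu with one element. The method declares a set $\mathcal F(S)$ of actions admissible. It recommends the cheapest of them under a cost $c(S,a)\in[0,\infty]$. If none has finite cost, the applicant does not return, which we denote by $\bot$. As the cost varies, we obtain all \emph{policies} $\pi(S)\in\mathcal F(S)\cup\{\bot\}$. Let
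\[
\gamma_a=P(L^a=1\mid X)
\]
be the improvement probability. We consider three methods.
\begin{itemize}
\item[\textbf{(CE)}] Counterfactual explanations \citep{wachter2017} have $S=X$. An action sets all features, and it is admissible if the new point is accepted.
\item[\textbf{(ind)}] Individualized ICR \citep{koenig2023} has $S=X$ and acts on causes. An action is admissible if $\gamma_a\ge t_r$, for a confidence level $t_r\in(0,1)$.
\item[\textbf{(sub)}] Subpopulation-based ICR \citep{koenig2023} acts on causes and conditions its improvement probability on a part of $Z$. We take its costs to depend on $Z$ only, so $S=Z$. We ask for validity at all confidence levels in $[0,1]$ at once, so every action counts as admissible.
\end{itemize}

\section{Validity Under Retraining}

The implemented action is $A=\pi(S)$ if $\Lh(X)=0$, and $A=\bot$ otherwise. Returning applicants have $(X^p,L^p)=(X^A,L^A)$. Following \citet{koenig2025}, the model is refitted on the mixture
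\[
P(X^m,L^m)=\alpha\,P(X,L)+(1-\alpha)\,P(X^p,L^p\mid A\neq\bot),
\]
which gives the classifier $\Lh^m(x)=\ind[P(L^m=1\mid X^m=x)\ge t_c]$.

\begin{definition}[\textbf{Performative validity}]
A policy is \emph{valid} if nobody returns, or if for every $\alpha\in[0,1]$ we have $\Lh^m\ge\Lh$ almost everywhere under the mixture. A method is \emph{valid} if all its policies are, that is, if it is valid whatever the cost function.
\end{definition}

The guarantees of \citet{koenig2025} also hold for all costs, so this is the property for which we seek a converse. Recourse can move applicants to null sets, so a version of $h$ has to be fixed. Theorem~\ref{thm:exact} holds for any version. For ICR we use the one given by the mechanism: for every $z$, the function $h(z,\cdot)$ is a version of $P(\ell_z(V)=1\mid G_z(V)=\cdot\,)$.

\section{Recourse Fails Exactly When the Past Would Overturn an Acceptance}
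\label{sec:main}

Imagine a decision maker who sees the new application, the first decision, and the information on which the advice was based. The score of this decision maker is
\[
q_a=P\big(L^a=1\mid S,\Lh(X),X^a\big).
\]
Let $\Omega_a=\{\Lh(X)=0,\ a\in\mathcal F(S),\ \Lh(X^a)=1\}$ be the event that $a$ may be recommended and succeeds under the original model.

\begin{theorem}[\textbf{Exact criterion}]\label{thm:exact}
Consider any SCM, any joint law of $(U,U^p)$ and any recourse method. The method is valid if and only if, for every action $a$,
\[
q_a\ge t_c\quad\text{almost surely on }\Omega_a .
\]
\end{theorem}

\begin{proof}[Proof sketch]
The refitted score is an average of $h$ and of the scores $q_a$, which gives sufficiency. Conversely, costs can select any set of values of $S$, and the refitted model separates all values of $X^a$. Together they detect every region where $q_a<t_c$. See Appendix~\ref{app:exact}.
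\end{proof}

Theorem~1, Proposition~2 and Theorem~2 of \citet{koenig2025} are cases in which $q_a=h(X^a)$ (Appendix~\ref{app:exact}). Validity needs only an inequality, and only on $\Omega_a$. We now determine which mechanisms satisfy it.

\begin{assumption}[\textbf{Actions on causes}]\label{as:causes}
Every action intervenes only on causes of $Y$, and the new context is a function $Z^a=a(Z)$ of the old one.
\end{assumption}

The second part holds, for example, when actions set fixed values and the context variables are root nodes or have persistent additive noise. Sections~\ref{sec:ind} and~\ref{sec:sub} use Assumption~\ref{as:causes} and persistent noise, $V^p=V$.

\subsection{Invalidity of individualized ICR is due to crossings}
\label{sec:ind}

In the counterexample that \citet{koenig2025} give for actions on causes, the individual improvement probability is $2/11$. One might hope that a high confidence level prevents such failures. It does not.

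\begin{example}[\textbf{A test with a ceiling}]\label{ex:ceiling}
Let $Z\in\{0,1\}$ indicate the language course, and let
\[
Y=2Z+U_Y,\qquad X_E=\min(Y,0)+U_E .
\]
Here $U_Y$ is uniform on $\{-3,-1,0\}$. Independently, $U_E$ takes the values $0,1,2$ with probabilities $0.9,\,0.05,\,0.05$. Take $t_c=1/2$ and $t_r=0.9$. Without the course, applicants are rejected exactly if $X_E<0$. Among them, the course is admissible only at $X_E=-1$. This score is shared by the units $(-1,0)$ and $(-3,2)$, and $\gamma_a=18/19$.

The unit $(-3,2)$ returns with features $(1,1)$ and is still unqualified. Originally this point was shared by the equally likely units $(-3,2)$, $(-1,1)$ and $(0,1)$, so $h(1,1)=2/3$. No other returning applicant lands there. For small $\alpha$ the refitted model therefore rejects the point.
\end{example}

To isolate the pattern, call a pair $(z,a)$ a \emph{move} and write
\[
e=G_z,\qquad e'=G_{a(z)},\qquad \ell=\ell_z,\qquad \ell'=\ell_{a(z)} .
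\]
The nonempty level sets of $e$ are the \emph{pre-cells}, and those of $e'$ are the \emph{post-cells}. A unit \emph{qualifies} if $\ell'=1$ and \emph{fails} otherwise. It is \emph{helped} if $(\ell,\ell')=(0,1)$ and \emph{harmed} if $(\ell,\ell')=(1,0)$.

\begin{definition}[\textbf{Crossing}]
A move has a \emph{crossing} if there are a pre-cell $K$, a post-cell $K'$ and units
\[
v_0\in K\cap K'\ \text{that fails},\qquad v_1\in K\setminus K'\ \text{that is helped},\qquad v_2\in K'\setminus K\ \text{that qualifies}.
\]
\end{definition}

Thus $v_0$ receives the advice by resembling $v_1$ and is afterwards accepted by resembling $v_2$. In Example~\ref{ex:ceiling} these units are $(-3,2)$, $(-1,0)$ and $(0,1)$. To cover all confidence levels we need a quantitative version.

\begin{definition}[\textbf{Critical confidence}]
Fix a move, a pre-cell $K$ and a post-cell $K'$ such that $K'\setminus K$ contains a qualifying unit. A \emph{witness} is a finitely supported probability $\omega$ on $K$ with
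\begin{equation}\label{eq:witness}
\omega(\ell=1)<t_c,\qquad \omega(K'\cap\{\ell'=1\})<t_c\,\omega(K').
\end{equation}
Its \emph{value} is $\omega(\ell'=1)$. The \emph{critical confidence} $t^*$ is the supremum of the values of all witnesses of all moves, with $\sup\emptyset=0$.
\end{definition}

The number $t^*$ does not involve the noise distribution. For given cells, only the masses of the classes defined by $(\ell,\ell',\ind_{K'})$ matter, so the supremum is a linear program in at most eight variables.

We call the effects \emph{invertible} if, for every $z$, the maps $u_D\mapsto G_z(u_Y,u_D)$ are injective and have the same range for all $u_Y$. This covers additive real noise on any graph and with any nonlinearities. We call the cells \emph{nested} if, whenever a pre-cell meets a post-cell of the same move, one of them contains the other.

\begin{theorem}[\textbf{The full class for individualized ICR}]\label{thm:crossing}
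Let Assumption~\ref{as:causes} hold and let $V^p=V$. For arbitrary $\ell$ and $G$ and all $t_c,t_r\in(0,1)$:
\begin{enumerate}
\item[(a)] Individualized ICR is valid in every population if and only if $t_r\ge t^*$.
\item[(b)] If some move has a crossing, then $t^*=1$. Otherwise $t^*\le t_c(2-t_c)$, and some SCM attains this bound. Moreover, $t^*\le t_c$ if the cells are nested, and $t^*=0$ if every post-cell lies in a pre-cell.
\item[(c)] Let the effects be invertible, and suppose that some move has a crossing or that no move harms a unit. If $t_r<t^*$, then validity fails in a population with independent noise.
\end{enumerate}
In particular, for $t_r\ge t_c(2-t_c)$, \textbf{individualized ICR is valid in every population if and only if no move has a crossing}. For invertible effects, this equivalence also holds over the populations with independent noise.
\end{theorem}

\begin{proof}[Proof sketch]
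A witness describes a group that is rejected, is advised to act if its value is at least $t_r$, and has $q_a<t_c$ on arrival in $K'$. Putting enough mass on a qualifying unit of $K'\setminus K$ makes the original model accept $K'$. Conversely, every violation of Theorem~\ref{thm:exact} can be reduced to a witness. Without a crossing, the qualifying units in $K\setminus K'$ had a positive label already, so their mass $b$ is below $t_c$. The value is then below $b+t_c(1-b)$. See Appendix~\ref{app:ind}.
\end{proof}

When all effects are direct, the aggregation assumption of \citet{koenig2025} makes the pre-cells and post-cells coincide, so it falls under $t^*=0$. Theorem~\ref{thm:crossing} allows far more. Once $t_r\ge t_c$, improvement may refine or coarsen the information in the effects in any way, and even erase it.

\subsection{Invalidity of subpopulation-based ICR is due to lost accuracy}
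\label{sec:sub}

For subpopulation-based ICR, the effects influence the action only through the rejection. The advice carries no individual guarantee, so the unit $v_1$ plays no role.

\begin{proposition}[\textbf{The full class for subpopulation-based ICR}]\label{prop:merge}
Let Assumption~\ref{as:causes} hold, let $V^p=V$, and suppose that no move harms a unit. Subpopulation-based ICR is invalid in some population if and only if some move has a failing unit $v_0$, a qualifying unit $v_2$ and a unit $v_3$ (possibly equal to $v_2$) with
\[
e'(v_0)=e'(v_2),\qquad e(v_0)\ne e(v_2)=e(v_3),\qquad \ell(v_3)=1 .
\]
\end{proposition}

The counterexample of \citet{koenig2025} has this pattern, although its cells are nested. It therefore separates the two versions of ICR. Proposition~\ref{prop:merge} allows populations in which a higher test score is a worse sign. If we exclude them, many more mechanisms become safe.

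\begin{assumption}[\textbf{Monotone effects}]\label{as:mono}
The noise variables $U_Y$ and $U_j$, $j\in D$, are real and independent, and $\ell_z(u)$ is nondecreasing in $u$. Each effect has the form $X_j=G_j(Z,U_Y,U_j)$, where $G_j(z,u,\cdot)$ is an increasing bijection of $\mathbb R$. The variable $G_j(z,u,U_j)$ has a bounded positive density $g_j(\cdot\mid z,u)$, and $g_j(\cdot\mid z,\tilde u)/g_j(\cdot\mid z,u)$ is nondecreasing for $u<\tilde u$.
\end{assumption}

Let $F_j$ be the corresponding distribution functions. For an applicant with $U_Y=u$, a move changes the value $x$ of effect $j$ into
\[
T_j(x,u)=F_j^{-1}\big(F_j(x\mid z,u)\,\big|\,a(z),u\big).
\]
In the order of \citet{lehmann1988}, the effect is at least as accurate about $U_Y$ after the move if $T_j(x,u)$ is nondecreasing in $u$. We need this comparison only across the qualification bar:
\begin{equation}\label{eq:lehmann}
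T_j(x,u_0)\le T_j(x,u_1)\quad\text{for all $j$ and $x$, all failing $u_0$ and all qualifying $u_1$.}
\end{equation}

\begin{theorem}[\textbf{Validity is governed by accuracy}]\label{thm:lehmann}
Let Assumptions~\ref{as:causes} and~\ref{as:mono} hold and let $V^p=V$.
\begin{enumerate}
\item[(a)] If every move satisfies \eqref{eq:lehmann}, then subpopulation-based ICR is valid for all laws of $Z$ and $U_Y$ and all $t_c$.
\end{enumerate}
Now let there be one effect $X_E=\phi(Z,U_Y)+U_E$, where $\phi(z,\cdot)$ is strictly increasing and $U_E$ has a positive, strictly log-concave density. Then $T(x,u)=x+d(u)$ with $d(u)=\phi(a(z),u)-\phi(z,u)$.
\begin{enumerate}
\item[(b)] Suppose that no move harms a unit and that no $\ell_z$ is identically zero. For each fixed $t_c$, the method is valid for all laws of $Z$ and $U_Y$ if and only if every move satisfies \eqref{eq:lehmann}.
\item[(c)] Let $U_Y$ have a positive density and fix an action. Suppose that, in a set of contexts of positive probability, $d$ is strictly decreasing, some unit fails, and the events $\{\Lh(X)=1\}$ and $\Omega_a$ have positive conditional probability. Then the method is invalid.
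\end{enumerate}
\end{theorem}

The proofs are in Appendix~\ref{app:sub}. Part (c) shows that a saturating effect causes invalidity without any special choice of noise. In the simplest nonlinear family, the two versions of ICR can now be compared exactly.

\begin{corollary}[\textbf{Affine versus convex}]\label{cor:convex}
Let $Y=Z+U_Y$ and $X_E=\phi(Y)+U_E$, with persistent independent real noise and with $\phi$ continuous and strictly increasing. Let the actions raise $Z$ by any positive rational amount.
\begin{enumerate}
\item[(a)] For any $t_c$ and $t_r$, individualized ICR is valid for all laws of $Z$, $U_Y$ and $U_E$ if and only if $\phi$ is affine.
\item[(b)] Fix $t_c$ and a positive, strictly log-concave density for $U_E$. Subpopulation-based ICR is valid for all laws of $Z$ and $U_Y$ and all labels $\ind[Y\ge y_0]$, $y_0\in\mathbb R$, if and only if $\phi$ is convex.
\end{enumerate}
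\end{corollary}

\subsection{Invalidity is also caused by unequal persistence of the noise}
\label{sec:gauss}

In linear models, \citet{koenig2025} prove validity both for resampled and for persistent noise. The cases in between behave differently.

\begin{assumption}[\textbf{Partially persistent Gaussian noise}]\label{as:gauss}
We have $Y=\mu(Z)+U_Y$ and, for $j\in E\neq\emptyset$,
\[
X_j=\beta_jY+\phi_j(X_{\pa(j)\setminus Y})+U_j,\qquad\beta_j\ne0 .
\]
For $j\in E\cup\{Y\}$, the pair $(U_j,U_j^p)$ is centered Gaussian, with both variances equal to $\sigma_j^2>0$ and with correlation $\rho_j\in[0,1]$. These pairs are independent of each other and of all other noise.
\end{assumption}

\begin{theorem}[\textbf{Exact persistence boundary}]\label{thm:gauss}
Let Assumptions~\ref{as:causes} and~\ref{as:gauss} hold, with a nonempty menu, and put $b_j=\beta_j^2/\sigma_j^2$.
\begin{enumerate}
\item[(a)] Subpopulation-based ICR is valid if and only if
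\[
\rho_Y\le\frac{\sum_{j\in E}b_j\rho_j}{\sum_{j\in E}b_j}.
\]
\item[(b)] Individualized ICR is valid if $\rho_j=\rho_Y$ for all $j\in E$. Otherwise there is a number $\mu_0$ such that it is invalid whenever some action has $\mu(Z^a)\ge\mu_0$ almost surely.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:gauss}. In the running example, talent is likely to persist longer than luck on the day of the test. Subpopulation-based ICR is then invalid for every action and every threshold, even if the test is linear.

\subsection{Interventions on effects are valid if improvement backs them}
\label{sec:effects}

Finally we turn to the second source of invalidity. If $S=X$ and $X^a$ is a function of $X$, then $q_a=\gamma_a$. Theorem~\ref{thm:exact} therefore gives the following.

\begin{corollary}[\textbf{Counterfactual explanations}]\label{cor:ce}
In every SCM and for every law of $(U,U^p)$, CE is valid if and only if $\gamma_a\ge t_c$ almost surely on $\Omega_a$ for all $a$. In particular, CE is always valid once $\gamma_a\ge t_c$ is added to its admissibility constraint.
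\end{corollary}

The constrained method is influenced by effects and intervenes on them. It thus has both sources of invalidity and still never fails.

\section{The Criterion Accounts for Earlier Experiments}
\label{sec:bench}

\citet{koenig2025} simulate five synthetic models with one cause $z$ and one effect. They observe no loss of acceptance for ICR in any of them and apply their theory to the first two. Theorem~\ref{thm:crossing} can be checked by hand in all five. We write a unit as $(u,w)=(u_Y,u_E)$ and let the actions keep $z$ in its integer support.

\paragraph{Are the cells nested?}
\begin{itemize}
\item \emph{LAdd} and \emph{LMult}: $X_E=2z+u+w$, and $X_E=z^2uw$ with $z\ge1$. The cells do not depend on $z$.
\item \emph{NLAdd}: $X_E=(z^2+z+u)^2+w$ with $u,w\in\{-1,0,1\}$. For $z\in\{-1,0\}$ the cells are the level sets of $u^2+w$. Otherwise $z^2+z\ge2$, the three squares are at least $3$ apart, and all cells are singletons.
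\item \emph{NLMult}: $X_E=(z^2u+z)^2w$ with $z\ge1$ and $u,w\in\{1,2,3\}$. The squarefree part of $X_E$ is $w$, so all cells are singletons.
\item \emph{LCubic}: $X_E=(z+w-(z+u)^3)^3$ with $u\in\{0,1,2\}$ and $w\in\{0,1\}$. Each cell is a singleton or one of the disjoint pairs $\{(0,0),(1,1)\}$ and $\{(1,0),(2,1)\}$.
\end{itemize}
The cells are nested in every case. Hence, for $t_r\ge t_c$, \textbf{individualized ICR is valid in all five models}, for all costs and all noise laws on these supports.

\paragraph{Where does the observed shift come from?}
For individualized ICR in \emph{LCubic}, they report a maximal score increase of $0.67$. Under their noise law, the cell $\{(1,0),(2,1)\}$ has score $1/3$ at $z=-2$. At $z=-3$ the unit $(2,1)$ is identified and rejected. It qualifies by moving to $z=-2$, where it has $q_a=1$. The difference is $2/3$, in agreement with their value.

\section{Discussion and Future Work}

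Whether ICR survives retraining depends on how improvement changes what the effects reveal, and the two versions of ICR tolerate different changes.

Our converses have limits. They concern guarantees over all costs, so a particular cost function may avoid a failure. For effects that are not invertible, the counterexamples of Theorem~\ref{thm:crossing} may use dependent noise, as may those of Proposition~\ref{prop:merge}. If only independent noise is allowed in these cases, we have shown the conditions to be sufficient but not necessary. Condition \eqref{eq:lehmann} is proved necessary for a single additive effect. With several effects, a gain in accuracy in one may offset a loss in another. We also assumed a predictable context, Bayes-optimal models and one round of recourse. Each of these is a natural point for further work.

\textbf{Practical Insight.} Acting on causes does not by itself protect applicants. Providers should check whether the model's tests saturate in the range to which applicants are sent, and whether test noise is more transient than ability. When in doubt, they can recommend a complete profile whose improvement probability reaches the decision threshold, provided that applicants can attain one.

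\appendix

\section{Proof of the Exact Criterion}
\label{app:exact}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
\textbf{Step 1 (one policy).} For a Borel set $B\subseteq\{h\ge t_c\}$ put
\[
\nu_\pi(B)=\E\big[(L^p-t_c)\,\ind[A\ne\bot,\ X^p\in B]\big].
\]
Let $P(A\ne\bot)>0$. We have $\Lh^m\ge\Lh$ almost everywhere if and only if $\E[(L^m-t_c)\ind[X^m\in B]]\ge0$ for all such $B$. This expectation equals
\[
\alpha\,\E\big[(h(X)-t_c)\ind[X\in B]\big]+(1-\alpha)\,\nu_\pi(B)/P(A\ne\bot).
\]
The first term is nonnegative and vanishes as $\alpha\to0$. So $\pi$ is valid if and only if $\nu_\pi(B)\ge0$ for all such $B$. This also holds trivially if nobody returns.

\textbf{Step 2 (sufficiency).} By the tower property,
\[
\nu_\pi(B)=\sum_a\E\big[(q_a-t_c)\,\ind_{\Omega_a}\,\ind[\pi(S)=a,\ X^a\in B]\big].
\]
Under the stated condition every term is nonnegative.

\textbf{Step 3 (necessity).} Fix $a$ and define the finite signed measure
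\[
\tau(C)=\E\big[(q_a-t_c)\,\ind_{\Omega_a}\,\ind[(S,X^a)\in C]\big].
\]
Given a Borel set $H$, let $\pi$ recommend $a$ if $S\in H$ and $a\in\mathcal F(S)$, and $\bot$ otherwise. Then $\tau(H\times B)=\nu_\pi(B\cap\{h\ge t_c\})\ge0$ for all Borel $B$. So $\tau$ is nonnegative on the algebra of finite disjoint unions of rectangles. By the monotone class theorem it is nonnegative on all Borel sets. On $\Omega_a$, the variable $q_a$ is a Borel function of $(S,X^a)$. Taking for $C$ the set where this function is below $t_c$ gives $P(\Omega_a\cap\{q_a<t_c\})=0$.
\end{proof}

\paragraph{The earlier guarantees.}
In the setting of \citet{koenig2025}, the pairs $(U_j,U_j^p)$ are independent across $j$ and have equal marginals. Let $O$ collect these pairs for all variables other than $Y$ and $X_E$. Let $a$ avoid the direct effects and set values that are functions of $Z$. Given $O$ and $X^a=x$, the law of $Y^a$ is proportional to $p(y\mid x_{\pa(Y)})\prod_{j\in E}p(x_j\mid y,x_{\pa(j)\setminus Y})$, as it is without the intervention. Hence $P(L^a=1\mid O,X^a)=h(X^a)$.

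It follows that $q_a=h(X^a)$ whenever $(S,\Lh(X))$ is a function of $(O,X^a)$. In their Theorem~1 this holds because $S$ and $\Lh(X)$ depend on $Z$ only. In their Proposition~2 the old noise of $Y$ and $X_E$ is independent of the new and can be added to $O$. In their Theorem~2, $X^a$ determines the aggregated noise, which together with $O$ determines $X$.

\section{Proofs of Section~\ref{sec:ind}}
\label{app:ind}

Since $Z$ is independent of $V$ and $Z^a=a(Z)$, the criterion of Theorem~\ref{thm:exact} can be checked conditionally on $Z=z$, one move at a time. If it holds for all moves, the method is valid for every law of $Z$. If it fails for a move $(z,a)$, the method is invalid for every law of $Z$ with an atom at $z$. We use this reduction here and in Appendix~\ref{app:sub}.

Cells may have probability zero, so we first record how the conditional laws fit together. Fix a move and a law of $V$, and let $K$ and $K'$ be the cells that contain $V$. Let $P_K$, $P'_{K'}$ and $P_{K,K'}$ be regular conditional laws of $V$ given $e(V)$, given $e'(V)$ and given both.

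\begin{lemma}\label{lem:cells}
The following hold almost surely.
\begin{enumerate}
\item[(i)] The three laws are concentrated on $K$, on $K'$ and on $K\cap K'$, respectively.
\item[(ii)] If $P_K(K')>0$, then $P_{K,K'}=P_K(\cdot\mid K')$. If $P'_{K'}(K)>0$, then $P_{K,K'}=P'_{K'}(\cdot\mid K)$.
\item[(iii)] If $P_K(\ell'=1)=1$, then $P_{K,K'}(\ell'=1)=1$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (i) is a standard property of disintegrations on standard Borel spaces. Apply the tower property on a countable generating algebra. It shows that, for almost every $K$, the law $P_K$ is the mixture of the laws $P_{K,K'}$, with $K'$ drawn according to $P_K$. By (i), almost all components live on their own post-cells, which are disjoint. Restricting the mixture to a post-cell of positive mass gives the first half of (ii), and the second half is symmetric. Evaluating the mixture on $\{\ell'=1\}$ gives (iii).
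\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:crossing}]
\textbf{Step 1 ($t_r<t^*$ implies invalidity).} Take a witness $\omega$ with value above $t_r$ and a qualifying unit $v_2\in K'\setminus K$. Let $V$ have the law $\varepsilon\omega+(1-\varepsilon)\delta_{v_2}$ with $0<\varepsilon<1-t_c$. The conditional law on $K$ is $\omega$, so $K$ is rejected and $a$ is admissible there. The score of $K'$ in the new context is at least $1-\varepsilon>t_c$. By \eqref{eq:witness}, the set $K\cap K'$ has positive probability and $q_a<t_c$ on it. Theorem~\ref{thm:exact} gives invalidity.

\textbf{Step 2 (invalidity implies $t_r<t^*$).} By Theorem~\ref{thm:exact} there are a move and cells $K,K'$ that satisfy the conclusions of Lemma~\ref{lem:cells} and
\[
P_K(\ell=1)<t_c,\qquad \gamma:=P_K(\ell'=1)\ge t_r,\qquad P'_{K'}(\ell'=1)\ge t_c>P_{K,K'}(\ell'=1).
\]
Suppose that $K'\setminus K$ contains no qualifying unit. Then $P'_{K'}(K)\ge t_c>0$, and (ii) gives
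\[
P_{K,K'}(\ell'=1)=P'_{K'}(\ell'=1)/P'_{K'}(K)\ge t_c,
\]
a contradiction. So such a unit exists. By (iii) we have $\gamma<1$. For small $\varepsilon>0$ define a probability on $K$ by
\[
\omega=(1-\varepsilon-\varepsilon^2)\,P_K+\varepsilon\,P_K(\cdot\mid\ell'=1)+\varepsilon^2P_{K,K'} .
\]
Then $\omega(\ell=1)<t_c$ and $\omega(\ell'=1)\ge\gamma+\varepsilon(1-\gamma)-\varepsilon^2>t_r$.

It remains to check the second inequality in \eqref{eq:witness}. If $P_K(K')>0$, it holds for $P_K$ by (ii), and hence for $\omega$ when $\varepsilon$ is small. If $P_K(K')=0$, it holds because $\omega(\cdot\mid K')=P_{K,K'}$. Finally, partition $K$ by the values of $(\ell,\ell',\ind_{K'})$ and move the mass of each class to one of its units. This gives a witness with value above $t_r$ and proves (a).

\textbf{Step 3 (bounds on $t^*$).} Given a crossing, $\varepsilon\delta_{v_0}+(1-\varepsilon)\delta_{v_1}$ is a witness for every $\varepsilon\in(0,t_c)$. Its value is $1-\varepsilon$, so $t^*=1$.

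Now suppose that there is no crossing, and let $\omega$ be a witness. By \eqref{eq:witness}, $K\cap K'$ contains a failing unit. By definition, $K'\setminus K$ contains a qualifying one. So $K\setminus K'$ contains no helped unit, and all its qualifying units have $\ell=1$. Their mass $b$ is therefore below $t_c$, and
\[
\omega(\ell'=1)<b+t_c\,\omega(K')\le b+t_c(1-b)<t_c(2-t_c).
\]
The cells of a witness meet, and $K'\not\subseteq K$. If the cells are nested, this forces $K\subseteq K'$, and the value is below $t_c$. If every post-cell lies in a pre-cell, there is no witness.

\textbf{Step 4 (sharpness).} Let $Z\in\{0,1\}$, $U_Y\in\{-2,-1,0,1\}$ and $Y=Z+U_Y$. The only action sets $Z=1$. Let the effect be a function of $(Z,Y)$ whose cells, as sets of values of $U_Y$, are
\[
\{-2,-1,0\},\ \{1\}\quad\text{at }Z=0,\qquad \{-2,-1,1\},\ \{0\}\quad\text{at }Z=1 .
\]
The move from $Z=1$ changes nothing. For the move from $Z=0$, the only failing unit is $-2$ and the only helped unit is $-1$. They share both cells, so there is no crossing. For $0<b<t_c$, the masses $(1-b)^2$, $b(1-b)$ and $b$ on the units $-2$, $-1$ and $0$ form a witness with value $b(2-b)$. Hence $t^*=t_c(2-t_c)$, which completes (b).

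\textbf{Step 5 (independent noise).} Let $t_r<t^*$. We first choose a witness $\omega$ with value above $t_r$ that charges failing units only inside $K'$. If there is a crossing, take the witness from Step~3. If no unit is harmed, take any witness with value above $t_r$ and move the mass of all failing units to one failing unit of $K\cap K'$. All these units have $\ell=0$, so the value and \eqref{eq:witness} are preserved.

By invertibility, for every value $u$ of $U_Y$ there are unique $k(u)$ and $k'(u)$ with $(u,k(u))\in K$ and $(u,k'(u))\in K'$. Write $\omega_u$ for the mass of $(u,k(u))$. Let $(u_*,k'(u_*))$ be a qualifying unit of $K'\setminus K$. Then $k_i(u_*)\ne k'_i(u_*)$ in some coordinate $i$. The unit $(u_*,k(u_*))$ qualifies too. Since all inequalities are strict, we may mix a little of it into $\omega$ and assume $\omega_{u_*}>0$.

For $j\in D$, let $r_j$ give weight $1$ to each element of $\{k_j(u):\omega_u>0\}\cup\{k'_j(u_*)\}$, except that $r_i$ gives weight $N$ to $k'_i(u_*)$. Put $r=\bigotimes_jr_j$, and put $p(u)=\omega_u/r(k(u))$ whenever $\omega_u>0$. Let the law of $V$ be proportional to $p\otimes r$. Its coordinates are independent, and its conditional law on $K$ is $\omega$.

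Every failing $u$ in the support of $p$ has $k'(u)=k(u)$. So the failing units of $K'$ have total weight at most $1$, while $(u_*,k'(u_*))$ has weight $N\omega_{u_*}$. For large $N$ the cell $K'$ is therefore accepted, and invalidity follows as in Step~1.
\end{proof}

\section{Proofs of Section~\ref{sec:sub}}
\label{app:sub}

Fix a move. On the event of rejection, $q_a$ is the probability of qualifying under $P'_{K'}$, conditioned further on rejection. The original score of $K'$ is the same probability without this condition. We use the following observation twice.
\begin{quote}
$(\ast)$ \ If $P'_{K'}$ gives mass zero to the rejected failing units, or to the previously accepted qualifying units, then $q_a\ge h(X^a)$.
\end{quote}
Indeed, $q_a=1$ in the first case, and $q_a=h(X^a)/P'_{K'}(\text{rejected})$ in the second.

\begin{proof}[Proof of Proposition~\ref{prop:merge}]
Since $t_c>0$, almost every accepted unit has a unit with $\ell=1$ in its pre-cell. Suppose that the method is invalid. By Theorem~\ref{thm:exact} and $(\ast)$, some post-cell contains a rejected failing unit $v_0$ and an accepted qualifying unit $v_2$ whose pre-cell contains such a unit $v_3$. The decisions for $v_0$ and $v_2$ differ, so $e(v_0)\neq e(v_2)$.

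Conversely, give $v_0,v_2,v_3$ the masses $\varepsilon^2$, $\varepsilon$ and $1-\varepsilon-\varepsilon^2$. No unit is harmed, so $\ell(v_0)=0$ and $\ell'(v_3)=1$. For small $\varepsilon$, only $v_0$ is rejected, and its post-cell has score at least $1/(1+\varepsilon)\ge t_c$. There $q_a=0$. Note that the action has improvement probability $1-\varepsilon^2$ in this context.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lehmann}]
\textbf{Part (a).} Let $g(x\mid z,u)=\prod_jg_j(x_j\mid z,u)$, so that
\[
h(z,x)=\frac{\E[\ell_z(U_Y)\,g(x\mid z,U_Y)]}{\E[g(x\mid z,U_Y)]}.
\]
If $x\le\tilde x$ coordinatewise, then $g(\tilde x\mid z,u)/g(x\mid z,u)$ is nondecreasing in $u$. Two nondecreasing functions of a real variable have nonnegative covariance. Applying this under the posterior at $x$ gives $h(z,\tilde x)\ge h(z,x)$.

Now fix the new effects $x'$. An applicant with $U_Y=u$ had the old effects $x(u)$ determined by $T_j(x_j(u),u)=x'_j$. Each $T_j(\cdot,u)$ is an increasing bijection. So \eqref{eq:lehmann} gives $x(u_1)\le x(u_0)$ for failing $u_0$ and qualifying $u_1$. Hence, if one failing unit of the post-cell was rejected, all its qualifying units were rejected. Observation $(\ast)$ and Theorem~\ref{thm:exact} give validity.

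\textbf{Part (b).} Sufficiency is (a). Suppose that $d(u_1)<d(u_0)$ for a failing $u_0$ and a qualifying $u_1$. Then $u_0<u_1$ and $\ell(u_0)=0$. Let $f$ be the density of $U_E$. Translating the effect within each context changes no conditional probability. We may thus assume that $f$ has mode $0$ and that $\phi(z,u_0)=\phi(a(z),u_0)=0$. Write
\[
\Delta_i=\phi(z,u_i),\quad \Delta_i'=\phi(a(z),u_i),\quad \theta=\frac{t_c}{1-t_c},\quad \Lambda_\Delta(x)=\frac{f(x-\Delta)}{f(x)} .
\]
Then $0<\Delta_1'<\Delta_1$. For $\Delta>0$, strict log-concavity makes $\Lambda_\Delta$ continuous and strictly increasing, and makes $\Lambda_\Delta(0)$ strictly decreasing in $\Delta$. An applicant of type $u_i$ with new effect $x'$ had the old effect $x'+\Delta_i-\Delta_i'$.

\emph{Case 1: $u_1$ can be chosen with $\ell(u_1)=1$.} Give $u_0$ and $u_1$ the relative weights $1$ and $p_1=\theta/\Lambda_{\Delta_1}(0)$. In context $z$ the odds of a positive label are $p_1\Lambda_{\Delta_1}(x)$, so exactly the values $x<0$ are rejected. In the new context the odds at $0$ are $p_1\Lambda_{\Delta'_1}(0)>\theta$. Thus every $x'$ slightly below $0$ is accepted. At such $x'$, type $u_0$ had been rejected and type $u_1$ had not. So $q_a=0$ on a part of $\Omega_a$ of positive probability.

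\emph{Case 2: otherwise.} Then $\ell(u_1)=0$. Choose $u_2$ with $\ell(u_2)=1$. It qualifies and exceeds $u_1$. Since Case~1 does not apply, $\Delta_2'\ge\Delta_2>\Delta_1$. Fix $k\in(0,\Delta_1-\Delta_1')$. Give $u_0,u_1,u_2$ the relative weights
\[
1,\qquad p_1,\qquad p_2=\theta\,\frac{1+p_1\Lambda_{\Delta_1}(k)}{\Lambda_{\Delta_2}(k)} .
\]
The odds in context $z$ are $p_2\Lambda_{\Delta_2}(x)/(1+p_1\Lambda_{\Delta_1}(x))$. They equal $\theta$ at $k$. They are strictly increasing because $\Lambda_{\Delta_2}$ and $\Lambda_{\Delta_2}/\Lambda_{\Delta_1}$ are. So exactly the values $x<k$ are rejected.

The number $Q=p_2\Lambda_{\Delta_2'}(0)$ is a strictly increasing affine function of $p_1$. At $p_1=0$ it is below $\theta$, since $\Lambda_{\Delta_2'}(0)\le\Lambda_{\Delta_2}(0)<\Lambda_{\Delta_2}(k)$. Choosing $p_1$ slightly below the positive solution of $Q=\theta$ gives
\[
Q<\theta<Q+p_1\Lambda_{\Delta_1'}(0).
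\]
For $x'$ near $0$, the types $u_0$ and $u_2$ had been rejected and $u_1$ had not. The odds of $q_a$ are then near the left side, and the odds of $h(X^a)$ are near the right side. This violates the criterion of Theorem~\ref{thm:exact}.

\textbf{Part (c).} Fix one of the stated contexts. By the monotonicity shown in (a), the rejected effects form a lower half-line with a finite endpoint $k$. The accepted effects in the new context form an upper set with infimum $k'\in[-\infty,\infty)$. Since $\Omega_a$ has positive probability, $k+d(u)>k'$ for some $u$. Decreasing $u$ preserves this, so it holds for a failing $u_0$.

Every $x'\in(k+d(u_0),\,k+d(u_0-1))$ is accepted. The old effect was $x'-d(u)$. So at such $x'$ no type $u\ge u_0$ had been rejected, while all types $u\le u_0-1$ had been. Hence $q_a=0$ on a part of $\Omega_a$ of positive probability.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:convex}]
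For a step $\delta$ and an old target $y=z+u$, the effect gains $d=\phi(y+\delta)-\phi(y)$.

(a) If $\phi$ is affine, the cells do not depend on $z$ and $t^*=0$. Conversely, assume validity. The effects are invertible, so by Theorem~\ref{thm:crossing} there is no crossing. Suppose that $d(u_0)\neq d(u_1)$ for a failing $u_0$ and a helped $u_1$. Take $v_0=(u_0,0)$, and let $v_1$ and $v_2$ be the units of type $u_1$ in its pre-cell and post-cell. They form a crossing, which is impossible.

So the gain at any $y<-\delta$ equals the gain at any $y\in[-\delta,0)$. Hence it is a constant $\psi(\delta)$ on $y<0$. By continuity this holds for all real $\delta>0$. Starting from $y<-\delta$ gives $\psi(\delta+\delta')=\psi(\delta)+\psi(\delta')$. Being continuous, $\psi$ is linear. Any two real numbers can be reached from a common negative $y$, so $\phi$ is affine.

(b) If $\phi$ is convex, then $d$ is nondecreasing and Theorem~\ref{thm:lehmann}(a) applies. Conversely, fix $y$ and a rational $\delta>0$, and take $y_0=y+2\delta$. The old target $y$ fails and the old target $y+\delta$ qualifies. Theorem~\ref{thm:lehmann}(b) gives $\phi(y+\delta)-\phi(y)\le\phi(y+2\delta)-\phi(y+\delta)$. By continuity $\phi$ is midpoint convex, and hence convex.
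\end{proof}

\section{Proofs of Section~\ref{sec:gauss}}
\label{app:gauss}

\begin{proof}[Proof of Theorem~\ref{thm:gauss}]
\textbf{Step 1 (residuals).} For $j\in E$ put $R_j=\beta_jU_Y+U_j$ and $R'_j=\beta_jU^p_Y+U^p_j$. Let $O$ collect all noise outside the Gaussian pairs. Since $R_j=X_j-\phi_j(X_{\pa(j)\setminus Y})-\beta_j\mu(Z)$, the vector $X$ determines $(Z,R)$. In turn $(O,R)$ determines $X$. The same holds for $X^a$, $Z^a$ and $R'$. As $O$ is independent of the Gaussian pairs, we may fix $Z=z$ and replace $X$ and $X^a$ by $R$ and $R'$ in all conditional probabilities.

Write $\mu=\mu(z)$, $\mu'=\mu(a(z))$ and $s^{-2}=\sigma_Y^{-2}+\sum_jb_j$. Given $R$, the variable $U_Y$ is Gaussian with variance $s^2$ and mean
\[
M=s^2\sum_{j\in E}\beta_jR_j/\sigma_j^2 .
\]
Define $M'$ from $R'$ in the same way, and let $\Phi$ be the standard normal distribution function. Then $h(X)=\Phi((\mu+M)/s)$ and $h(X^a)=\Phi((\mu'+M')/s)$. With $\kappa=s\Phi^{-1}(t_c)$, rejection means $M<\kappa-\mu$, and later acceptance means $M'\ge\kappa-\mu'$.

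The error $\xi=U_Y^p-M'$ is independent of $R'$, and $L^a=\ind[\xi\ge-\mu'-M']$. We have $\cov(\xi,U_Y^p)=s^2$. From $\cov(\xi,R'_j)=0$ we get $\cov(\xi,U_j^p)=-\beta_js^2$. For $j\in E\cup\{Y\}$, the variable $U_j-\rho_jU_j^p$ is independent of all new noise. Hence
\begin{equation}\label{eq:cov}
\cov(\xi,R_j)=\beta_js^2(\rho_Y-\rho_j),\qquad \cov(\xi,M)=s^4\sum_{j\in E}b_j(\rho_Y-\rho_j).
\end{equation}

\textbf{Step 2 (part (a)).} Gaussian regression gives $M=\E[M\mid R']+\lambda\xi+\zeta$, where $\lambda=\cov(\xi,M)/s^2$ and $\zeta$ is independent of $(\xi,R')$. Fix $R'$. If $\lambda\le0$, the probability of rejection given $\xi$ is nondecreasing in $\xi$. So $q_a\ge h(X^a)$ for rejected applicants, and the method is valid.

If $\lambda>0$, this probability is nonincreasing, with limit $1$ at $-\infty$ and limit $0$ at $+\infty$. So $q_a<h(X^a)$ for every value of $R'$. Both sides are continuous in $R'$, because $\xi$ and $\lambda\xi+\zeta$ have continuous distribution functions. Near a point with $M'=\kappa-\mu'$ there is therefore a nonempty open set of accepted values of $R'$ on which $q_a<t_c$. The vector $R'$ has a positive density, and rejection has positive probability given $R'$. This holds in every context, so the method is invalid. By \eqref{eq:cov}, the condition $\lambda\le0$ is the stated inequality.

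\textbf{Step 3 (part (b)).} Let $\eta=\E[\xi\mid R,R']$. If all correlations are equal, then \eqref{eq:cov} makes $\xi$ independent of $(R,R')$. So $q_a=h(X^a)$ and the method is valid.

Otherwise $\eta\neq0$. The correlation $\varrho$ of $M$ and $M'$ is an average of $\rho_Y$ and the $\rho_j$ with positive weights. These numbers lie in $[0,1]$ and are not all equal, so $0<\varrho<1$. In particular $(M,M')$ has a positive density. Since $\eta$ is uncorrelated with $M'$, and $M$ and $M'$ have equal variances,
\[
\eta=\lambda'(M-\varrho M')+\zeta'
\]
for a real $\lambda'$ and a centered Gaussian $\zeta'$, possibly zero, that is independent of $(M,M')$.

Conditional variances are constant, and $\E[U_Y^p\mid R]=\rho_YM$. So there are constants $C_1,C_2$, not depending on the move, such that
\[
\mu'+M'+\eta<C_1\ \Rightarrow\ q_a<t_c,\qquad \mu'+\rho_YM>C_2\ \Rightarrow\ \gamma_a\ge t_r .
\]
Restrict $z$ to a set of positive probability on which $\mu(z)$ is bounded, and let $\mu'$ be large. Require $\mu'+M'\in(\kappa,\kappa+1)$, which gives later acceptance. It remains to make the applicant rejected, the action admissible and $\eta<C_1-\kappa-1$.
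\begin{itemize}
\item If $\lambda'=0$, take $M\in(\kappa-\mu-1,\kappa-\mu)$. This gives rejection, and admissibility for large $\mu'$. Here $\eta=\zeta'$ is nondegenerate, so it is small enough with positive probability.
\item If $\lambda'<0$, take the same range of $M$ and $\zeta'\le0$. Then $\eta\le\lambda'\varrho\mu'+O(1)$.
\item If $\lambda'>0$, take $\mu'+M\in(C_2,C_2+1)$ and $\zeta'\le0$. For large $\mu'$ the applicant is rejected and $M<0$. Thus $\rho_YM\ge M$, and the action is admissible. Moreover $\eta\le-\lambda'(1-\varrho)\mu'+O(1)$.
\end{itemize}
In the last two cases the bound tends to $-\infty$ as $\mu'\to\infty$, uniformly over the chosen contexts. Each of the three events has positive probability, so Theorem~\ref{thm:exact} gives invalidity.
\end{proof}

\end{document}
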